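\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\G}{\mathcal G}
\newcommand{\en}{\varepsilon_n}
\newcommand{\mle}{\hat\theta_n}

\begin{document}

\title{Expansions for the maximum likelihood estimator of location: the exact smoothness needed under a moment condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper it is determined how smooth a density $f$ must be for the maximum likelihood estimator of location to have an Edgeworth expansion with remainder $O(n^{-r})$. The score is assumed to have a finite moment of some order above $2+2r$, and above $4$ if $r\le1/2$. For every $r>0$ the expansion then exists if and only if $\sqrt f$ has $1+r$ derivatives in $L^2$, in the sense of Sobolev for integer $r$ and of Nikol'skii otherwise. This is half the classical number of derivatives, and the likelihood need not be unimodal. Under similar moment conditions, and if $\sqrt f$ has more than one derivative in $L^2$, we also find the exact smoothness for efficiency of second, third and fourth order in concentration probability. For Huber's density the estimator is efficient of third order but not of fourth.
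\end{abstract}

\section{Expansions and smoothness}

Venetiaan (2007) computes the distribution function of the maximum likelihood estimator of location up to a remainder $o(n^{-3/2})$. The proof in Venetiaan (2009) assumes five derivatives of $\log f$, each with a fifth moment, and a Lipschitz condition on the last one. Yet the fourth and fifth derivatives drop out of the final formula after integration by parts. We will find out how much smoothness is really needed, for this expansion and for the expansion of every other order.

Let $X,X_1,\dots,X_n$ be independent with density $f(\cdot-\theta)$ under $P_\theta$, and write $P=P_0$. We always assume that $f$ is absolutely continuous with finite Fisher information. Put $\psi=-f'/f$, with $\psi=0$ where $f=0$, and choose the scale so that $E\psi^2(X)=1$. Let $\mle$ be a translation equivariant maximizer of the likelihood, for instance the smallest one, and let $G_n(y)=P(\sqrt n\,\mle\le y)$. We say that $G_n$ has an \emph{expansion with remainder} $O(n^{-r})$ if there are polynomials $p_j$, not depending on $n$, such that
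\begin{equation}\label{exp}
\sup_y\Bigl|G_n(y)-\Phi(y)-\phi(y)\sum_{1\le j\le2r}n^{-j/2}p_j(y)\Bigr|=O(n^{-r}).
\end{equation}
A remainder $o(n^{-r})$ is defined in the same way.

Smoothness will be measured by the unitary Fourier transform $\hat g$ of $g=\sqrt f$. Put
\[
\mu(d\xi)=|\hat g(\xi)|^2d\xi,\qquad \bar\mu(x)=\mu(|\xi|>x).
\]
Since $g'=-\psi g/2$, this is a symmetric probability measure with $\int\xi^2d\mu=1/4$.

The main result is Theorem \ref{main}. Let $E|\psi|^p<\infty$ for some $p>2+2r$, with $p>4$ if $r\le1/2$. Then \eqref{exp} holds if and only if
\[
\bar\mu(x)=O(x^{-2-2r})\quad(r\text{ not an integer}),\qquad
\int\xi^{2+2r}d\mu<\infty\quad(r\text{ an integer}).
\]
For $p>5$, an expansion with remainder $o(n^{-3/2})$ exists exactly when $\bar\mu(x)=o(x^{-5})$. This asks for $5/2$ derivatives instead of $5$. If $p>5$ and $\mu$ has a moment of order above $2$, the same condition is equivalent to fourth order efficiency in concentration probability (Theorem \ref{eff}). The moment of $\psi$ is assumed in both directions. Note that the classical coefficient of $n^{-3/2}$ already contains $E\psi^5$.

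Sufficient conditions for \eqref{exp} go back to Chibisov (1973), Pfanzagl (1973) and Bhattacharya and Ghosh (1978). These authors expand the likelihood equation, which takes about $2+2r$ derivatives. For $r=1/2$, Pinelis (2017) works with three derivatives, and Bentkus, Bloznelis and G\"otze (1997) give sufficient conditions that allow nonsmooth scores. For sums, necessary and sufficient conditions are due to Ibragimov (1967), and the use of a leading term to obtain such conditions is developed in Hall (1982). We know of no such characterization for expansions of the maximum likelihood estimator.

Ghosh (1994) conjectured that third order efficiency implies fourth order efficiency. For smooth models this is treated by Akahira (1996), Klaassen and Venetiaan (2010) and Venetiaan (2013). For the double exponential density the estimator is known not to be second order efficient (cf.\ Akahira and Takeuchi (1981)).

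\section{An approximation for the maximum likelihood estimator}

Put $\ell(\theta)=\sum_i\log f(X_i-\theta)$, so that $\ell'(\theta)=\sum_i\psi(X_i-\theta)$. For monotone $\psi$ the sign of $\mle$ can be read off from that of $\ell'(0)$ (cf.\ Huber (1964)). We will show that this remains nearly true in general. Unless stated otherwise, $r>0$ is fixed and we assume
\begin{equation}\tag{$C_r$}
E|\psi|^p<\infty\ \text{ for some }p>2+2r,\qquad
\int|\xi|^{2\sigma}d\mu<\infty\ \text{ for }0<\sigma<1+r.
\end{equation}

Let $r_1=\min(r,1)$. The letters $\sigma$ and $\rho$ denote arbitrary exponents in $(1,1+r)$ and $(0,r_1)$. The positive constants $c,C,\kappa$ may change from line to line. We write $u\lesssim v$ for $|u|\le Cv$. We write $u\prec v$, or $u=O_\prec(v)$, if $u\lesssim n^\epsilon v$ for every $\epsilon>0$. A quantity that is $O(n^{-r-\kappa})$, uniformly in the variables involved, is called \emph{negligible} and is denoted by $\en$.

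\subsection{Bounds for the tails}

Let $\pi=e^\ell/\int e^\ell$ be the normalized likelihood.

\begin{lemma}\label{tail}
For $0\le b\le c$ we have $E\int_{|\theta|>b}\pi+P(|\mle|>b)\lesssim e^{-cnb^2}$.
\end{lemma}

\begin{proof}
Given the differences $X_i-X_1$, the sample lies on a line, on which it has a density proportional to $\prod f(x_i)$ (cf.\ Pitman (1939)). Hence equivariant estimators have no atoms. Moreover, if $\vartheta$ is drawn from $\pi$, then $(X_i-\vartheta)_i$ has the law of $(X_i)_i$.

Take $x_0$ with $f(x_0)>0$, and let $T$ be the corresponding sample quantile minus $x_0$. Then $\vartheta$ is the difference of two variables distributed as $T$. By Hoeffding's inequality,
\[
E\int_{|\theta|>b}\pi\le2P(|T|>b/2)\lesssim e^{-cnb^2}.
\]
Also $E\int\ell'^2\pi=n$, so the Cauchy--Schwarz inequality gives
\[
E\sup_{|\theta|>b}\pi\le E\int_{|\theta|>b}|\ell'|\pi\lesssim\sqrt n\,e^{-cnb^2}.
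\]
If $|\mle|>b$, then $\int_{|\theta|>b}\pi>1/2$ or $\sup_{|\theta|>b}\pi\ge1/(4b)$. Now apply Markov's inequality.
\end{proof}

Put $J(x,b)=\int_{-b}^b|\psi(x+v)|\,dv$. If $f(x)>0$, this bounds the variation of $\log f$ on $[x-b,x+b]$.

\begin{lemma}\label{bad}
If $Kb\le1$, then $P(J(X,b)>Kb)\lesssim K^{-p}$. For every Borel set $B$ we have $P_t(X\in B)\lesssim P(X\in B)+|t|^p$.
\end{lemma}

\begin{proof}
If $J(X,b)>Kb$, shrink the interval until the integral equals $Kb\le1$. This shows that
\[
Kb\le\int_{-b}^b|\psi(X+v)|\,1\{f(X)\le3f(X+v)\}\,dv .
\]
The right side has $L^p$ norm $O(b)$, which proves the first claim. Taking $b=|t|=1/K$, we see that $f(X)\le3f(X+t)$ outside a set of probability $O(|t|^p)$. This proves the second.
\end{proof}

We will also smooth $g$. Fix a $C^\infty$ kernel $k$, supported in $[-1,1]$, with integral one and with vanishing moments of orders $1,\dots,\lceil r\rceil+1$. Put $g_H=g*H^{-1}k(\cdot/H)$ and $e_H=g-g_H$. Then
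\begin{equation}\label{moll1}
\int|\xi|^{2\alpha}|\hat e_H|^2d\xi\lesssim H^{2\sigma-2\alpha},\qquad0\le\alpha\le\sigma .
\end{equation}
If $f(x)>0$ and $J(x,2H)\le\eta\le1$, then $\int_{-2H}^{2H}|g'(x+v)|dv\lesssim\eta g(x)$. For $|w|\le H$ and fixed $j\ge1$ this gives
\begin{equation}\label{moll2}
|g(x+w)-g(x)|+|g_H(x+w)-g(x)|+H^j|g_H^{(j)}(x+w)|\lesssim\eta g(x).
\end{equation}

\subsection{Computation of the increments of the score}

Put $a=2n^{-1/2}\log n$ and $K=n^{1/2-2\gamma}$, where $0<\gamma<r_1/8$ is so small that $nK^{-p}=\en$. Then $\sqrt nK^{1-p}$ and $K^{2-p}$ are negligible too. With $L=(4+2r)/r_1$, define
\[
\G=\{x:\ f(x)>0,\ |\psi(x)|\le K,\ J(x,b)\le Kb\ \text{ for }n^{-L}\le b\le1/K\}.
\]
In the rest of this section $t,v,w$ are $O(a)$. Lemma \ref{bad}, applied at dyadic $b$, gives $P_t(X\notin\G)\prec K^{-p}$. So the event $\Omega$ that all $X_i$ lie in $\G$ has probability $1-\en$. On $\G$ we have $f(x-v)/f(x)=1+O(n^{-\gamma})$, and hence
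\begin{equation}\label{clip}
E_t\,1_\G(X)|\psi(X-v)|\,1\{|\psi(X-v)|>K\}\lesssim K^{1-p}.
\end{equation}
We write
\[
\bar\psi=\max(-K,\min(\psi,K)),\qquad Y_v(x)=1_\G(x)\{\psi(x)-\psi(x-v)\}.
\]

\begin{lemma}\label{incr}
We have $E_tY_v^2\lesssim|v|^{2\rho}$ and
\[
E_t(Y_v-Y_w)=(v-w)\{1+O_\prec(n^{-r_1/2})\}+O_\prec(K^{1-p}).
\]
\end{lemma}

\begin{proof}
On $\G$,
\begin{equation}\label{Y}
Y_v(x)=2\,\frac{g'(x-v)-g'(x)}{g(x-v)}+\psi(x)\Bigl(1-\frac{g(x)}{g(x-v)}\Bigr).
\end{equation}
The first term has second moment $\lesssim\int(g'(x-v)-g'(x))^2dx\lesssim|v|^{2\rho}$. The second term is $\lesssim|\psi(x)|J(x,|v|)^\rho$, and $1_\G J(X,|v|)$ has $L^p$ norm $O(|v|)$. H\"older's inequality completes the first bound.

By \eqref{clip}, the mean of $Y_v-Y_w$ equals, up to $O_\prec(K^{1-p})$,
\[
E_t\{\bar\psi(X-w)-\bar\psi(X-v)\}=\int_w^vE\,\bar\psi(X+t-u)\psi(X)\,du .
\]
By the first bound, $\bar\psi(X+t-u)-\psi(X)$ has $L^2(P)$ norm $\prec n^{-r_1/2}+K^{1-p/2}\lesssim n^{-r_1/2}$.
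\end{proof}

Divide the sample into three blocks $B_j$ of sizes $n_j\sim n/3$, and put
\[
N_j(v)=\Bigl(-\operatorname{sgn}(v)\sum_{i\in B_j}Y_v(X_i)\Bigr)_+,\qquad
V_j=\frac1{\sqrt n}\int_{-a}^aN_j(v)\frac{dv}{|v|}.
\]
These variables vanish if $\psi$ is nondecreasing.

\begin{lemma}\label{V}
We have $E_t\min(V_j,1)^2=\en$. If $r>1/2$, then $E_tV_j=\en$.
\end{lemma}

\begin{proof}
Take $\rho$ close to $r_1$, and then $\lambda\in(0,\gamma)$ small. Since $E_tN_j(v)\lesssim n|v|^\rho$, the range $|v|\le n^{-L}$ has a negligible mean. The remaining range has $dv/|v|$ measure $O(\log n)$, so bounds for fixed $v$ suffice.

Write $Y_v=Y'+Y''$, where $Y''=Y_v1\{|Y_v|>n^{1-\lambda}|v|\}$. By Lemma \ref{incr},
\[
N_j(v)\le N'+\sum_{B_j}|Y''|+nE_t|Y''|+O_\prec(nK^{1-p}),\qquad
N'=\Bigl(\Bigl|\sum_{B_j}(Y'-E_tY')\Bigr|-\frac{n_j|v|}2\Bigr)_+ .
\]
By Bernstein's inequality,
\begin{equation}\label{bern}
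E_tN'\lesssim\exp(-cn^\lambda)\quad\text{if }n|v|^{2-2\rho}\ge n^\lambda .
\end{equation}
Put $H=n^{-1/2-\gamma}$. There are three cases.

Let $|v|\ge H$. Then \eqref{bern} applies. Also $n^{1-\lambda}|v|\ge2K$, so $E_t|Y''|\lesssim K^{1-p}$ by \eqref{clip}. Hence $n^{-1/2}E_tN_j(v)=\en$.

Let $|v|<H$ and $r>1/2$. By \eqref{Y} and \eqref{moll2},
\[
|Y_v(x)|\lesssim|e_H'(x-v)-e_H'(x)|/g(x)+(K/H+K^2)|v| .
\]
The last term is $o(n^{1-\lambda}|v|)$, so the first term dominates where $Y''\ne0$. Using \eqref{moll1} with $\alpha=3/2$, we get
\[
\sqrt nE_t|Y''|\lesssim\frac{\sqrt n}{n^{1-\lambda}|v|}\int(e_H'(x-v)-e_H'(x))^2dx
\prec n^{\lambda-1/2}H^{2r-1}=n^{-r+\lambda-\gamma(2r-1)} .
\]
This is negligible for small $\lambda$. If \eqref{bern} does not apply, then $n^{-1/2}E_tN'\lesssim|v|^\rho\le n^{-\rho(1-\lambda)/(2-2\rho)}$. This is negligible too, since $\rho/(2-2\rho)>r$ for $\rho$ close to $r_1$.

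Let $|v|<H$ and $r\le1/2$. Then $N_j(v)\le|\sum_{B_j}(Y_v-E_tY_v)|+O_\prec(nK^{1-p})$. Hence $n^{-1}E_tN_j(v)^2\lesssim H^{2\rho}+\en=\en$ for $\rho$ close to $r$.

So $V_j$ is a sum of a part with negligible mean and a part with negligible second moment. The second part is absent if $r>1/2$.
\end{proof}

\subsection{Finding the sign of the estimator}

For a function $q$ put $Z(q)=n^{-1/2}\sum_iq(X_i)$, and let $Z=Z(\psi)$. Choose a compact interval $I_0$ on which $f>0$ and $\psi$ is not a.e.\ constant. It exists because $f$ cannot be exponential on a whole component of $\{f>0\}$. If $r>1/2$, Sobolev's embedding shows that $\psi$ is H\"older continuous near $I_0$, with every exponent $\beta<\min(r-\frac12,1)$.

Put $\delta=n^{-1/3}$ if $r\le1/2$, and $\delta=n^{-r-\kappa_0}$ if $r>1/2$. The small constant $\kappa_0>0$ is fixed in the next proof. In both cases $\delta^2=\en$. Let $k_1$ be an even, rapidly decreasing probability density whose Fourier transform is supported in $[-1,1]$. Define
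\[
F_\delta(x)=\int_{-\infty}^{x/\delta}k_1,\qquad
\mathcal I[u]=\frac1{2\pi}\int_{|\tau|\le\log n}u(\tau)\frac{1-e^{-i\tau n}}{i\tau}\,d\tau .
\]
Note that $\mathcal I[u]\prec\sup_{|\tau|\le\log n}|u|$. By Fourier inversion,
\begin{equation}\label{inv}
\mathcal I[(i\tau)^je^{i\tau y-\tau^2/2}]=\Phi^{(j)}(y)+\en,\qquad|y|\le\log n .
\end{equation}

\begin{lemma}\label{fourier}
Let $q=\psi$, or let $q=q_n$ be bounded by $CK$ and tend to $\psi$ in $L^2(I_0)$. If $r>1/2$, let $q$ also have bounded $\beta$-H\"older norm on $I_0$ for each $\beta$ as above. Then
\begin{gather}
P_t(|Z(q)|\le x\mid\text{two of the blocks})\lesssim x\quad\text{for }x\ge\delta,\label{anti}\\
E_tF_\delta(Z(q))=\mathcal I[E_te^{i\tau Z(q)}]+\en .\label{four}
\end{gather}
\end{lemma}

\begin{proof}
Since $f(\cdot-t)\ge c$ on $I_0$,
\[
1-|E_te^{i\zeta q(X)}|^2\ge c\iint_{I_0^2}\{1-\cos\zeta(q(x)-q(x'))\}\,dx\,dx' .
\]
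For small $\zeta$ this is at least $c\zeta^2$, because $c\le|q(x)-q(x')|\le C$ on a set whose measure is bounded below.

Let $r>1/2$. Then $q$ tends uniformly to the continuous nonconstant function $\psi$. So the integral is bounded below when $\zeta$ stays in a compact subset of $(0,\infty)$. For large $\zeta$ and fixed $x'$, the function $q$ crosses at least $c\zeta$ disjoint intervals of length $\pi/\zeta$ on which the cosine is negative. Each crossing takes a length of at least $c\zeta^{-1/\beta}$. The integral is therefore at least $c\zeta^{1-1/\beta}$. We may choose $\beta$ and $\kappa_0$ with $(r-\frac12+\kappa_0)(1/\beta-1)<1$.

For every $r$ it follows that
\[
|E_te^{i\tau q(X)/\sqrt n}|^{n/4}\le e^{-c\tau^2}+e^{-n^c},\qquad|\tau|\le1/\delta .
\]
Esseen's inequality states that $\sup_xP(|W-x|\le\delta)\le C\delta\int_{|\tau|\le1/\delta}|Ee^{i\tau W}|d\tau$ (cf.\ Petrov (1975), Chapter III). Applied to the third block, it gives \eqref{anti}.

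On $\Omega$ we have $|Z(q)|\le n/2$. So $F_\delta(x)$ may be replaced by $F_\delta(x)-F_\delta(x-n)$. The Fourier integral of this function vanishes for $|\tau|>1/\delta$, and it equals $(1+O(\delta^2\tau^2))(1-e^{-i\tau n})/(i\tau)$. Inversion gives \eqref{four}.
\end{proof}

\begin{proposition}\label{sign}
There are constants $c_n$ such that, for $t=y/\sqrt n$ and $|y|\le\log n$,
\[
P_t(\mle>0)=E_tF_\delta(Z)-c_n\phi(y)+\en .
\]
Here $c_n=0$ if $r>1/2$, and $c_n=O(n^{-r/2-\kappa})$ if $r\le1/2$.
\end{proposition}

\begin{proof}
Suppose that $\Omega$ occurs, that $0<|\mle|\le a$, and that $\mle Z\le0$. Then
\[
0\le\ell(\mle)-\ell(0)=\sqrt n\,\mle Z-\int_0^{\mle}\sum_iY_v(X_i)\,dv
\le\sqrt n|\mle|\,(V_1+V_2+V_3-|Z|).
\]
Put $B=1\{\mle>0\}-F_\delta(Z)$ and $W_j=\min(V_j,1)+n^\epsilon\delta$, with $\epsilon$ small. By Lemmas \ref{tail} and \ref{V}, $|B|\le\sum_j1\{|Z|\le3W_j\}$ up to a term with negligible mean. So \eqref{anti} gives $E_t|B|\lesssim\sum_jE_tW_j+\en$. For $r>1/2$ this completes the proof.

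Let $r\le1/2$. Then $E_tW_j^2=\en$, and $c_n=-\sqrt{2\pi}\,EB$ is $O(n^{-r/2-\kappa})$. On $\Omega$,
\[
\ell(t)-\ell(0)+\frac{y^2}2=yZ-\sum_{k=1}^3D_k,\qquad D_k=\int_0^t\sum_{i\in B_k}(Y_v(X_i)-v)\,dv .
\]
By Lemma \ref{incr}, $E_uD_k^2\prec n^{-r}$ for $u=0$ and $u=t$. We use $|e^x-1|\le|x|(e^x+1)$. For each pair $j,k$ we apply \eqref{anti}, conditionally on two blocks that include $B_j$ and $B_k$. This gives
\[
|E_tB-e^{-y^2/2}EB|\lesssim\sum_{u\in\{0,t\}}\sum_{j,k}E_u\bigl(|y|W_j^2+W_j|D_k|\bigr)+\en=\en .\qedhere
\]
\end{proof}

\section{Expansion for the distribution function}

\subsection{Computation of the characteristic function}

We now study
\[
\chi(\tau,t)=\int e^{i\tau\psi(x)}f(x-t)\,dx .
\]
It will be compared with the Hellinger affinity and its derivative,
\[
A(t)=\int g(x)g(x-t)\,dx=\int\cos(t\xi)\,d\mu,\qquad m(t)=-4A'(t)=-4\int g'(x)g(x-t)\,dx .
\]
A difference of order $2M$ in $t$ can be shared equally between the two factors of $\chi$. This is the reason why half the derivatives suffice.

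\begin{lemma}\label{chi}
There is a polynomial $Q$ of degree at most $2+2r$ such that, near the origin,
\[
\chi(\tau,t)=Q(\tau,t)+i\tau m(t)+O\bigl((|\tau|+|t|)^{2+2r+\kappa}\bigr).
\]
\end{lemma}

\begin{proof}
Put $s=1+r$ and $F=\chi-i\tau m$. We work on $[-h,h]^2$ with $h$ small. In this proof only,
\[
K=h^{2\gamma-1},\qquad H=h^{1-\lambda},\qquad\eta=KH,\qquad\lambda=\gamma/(2s+1),
\]
where $\gamma>0$ satisfies $p(1-2\gamma)>2s$. Fix an integer $M$ with $\lambda M>2s$, and let $\Delta_v$ be the difference operator with step $v$. We first show that all differences of $F$ of order $2M$, in either variable and within the square, are $O(h^{2s+\kappa})$.

A difference in $\tau$ removes $i\tau m$. By Lemma \ref{bad}, what is left is at most
\[
E_t|e^{iv\psi(X)}-1|^{2M}\lesssim(hK)^{2M}+K^{-p},
\]
which is small enough. With $u=e^{i\tau\psi}$, a difference in $t$ equals
\begin{equation}\label{diff}
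\int\bigl\{\Delta_v^Mu(x)\,\Delta_{-v}^Mf(x-t)+4i\tau\,\Delta_v^Mg'(x)\,\Delta_{-v}^Mg(x-t)\bigr\}\,dx .
\end{equation}
Call $x$ regular if $f(x)>0$, $J(x,2H)\le\eta$ and $|\psi(x+jv)|\le K$ for $0\le j\le M$. Let $\mathcal B$ be the set of the other points. For $|w|\le h$, Lemma \ref{bad} and H\"older's inequality give
\[
\int_{\mathcal B}g(x+w)^2dx\lesssim K^{-p},\qquad\int_{\mathcal B}g'(x+w)^2dx\lesssim K^{2-p}.
\]
As $hK\le1$, the set $\mathcal B$ contributes $O(K^{-p})$ to \eqref{diff}.

Let $x$ be regular. Put $\psi_H=-2g_H'/g_H$ and $u_H=e^{i\tau\psi_H}$. By \eqref{moll2}, $\psi_H=O(K)$ on $[x-H,x+H]$. By the same bound, the differences of order $M$ of
\[
u_H,\qquad g_H/g(x),\qquad hg_H'/g(x),\qquad g_H^2/f(x)
\]
at the points occurring in \eqref{diff} are $O((h/H)^M)=O(h^{\lambda M})$. Furthermore
\[
\psi-\psi_H=-(2e_H'+\psi_He_H)/g,\qquad f-g_H^2=e_H(g+g_H),
\]
and $u-u_H=i\tau(\psi-\psi_H)(1+O(\eta))$ at the points $x+jv$.

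Let $\mathcal E(x)$ be the sum of $|e_H|+h|e_H'|$ over the finitely many points occurring in \eqref{diff}. We obtain
\begin{align*}
g(x)\Delta_v^Mu(x)&=-2i\tau\Delta_v^Mg'(x)+O(\eta\mathcal E(x)+h^{\lambda M}g(x)),\\
\Delta_{-v}^Mf(x-t)/g(x)&=2\Delta_{-v}^Mg(x-t)+O(\eta\mathcal E(x)+h^{\lambda M}g(x)).
\end{align*}
Both main terms are $O(\mathcal E+h^{\lambda M}g)$, and their product cancels the second term in \eqref{diff}. By \eqref{moll1}, the regular points contribute $O(\eta H^{2\sigma}+h^{\lambda M})$. Since $\eta H^{2s}=h^{2s+\gamma}$, this is $O(h^{2s+\kappa})$ for $\sigma$ close to $s$.

Whitney (1957) proved the following. If all differences of order $N$ of a continuous function on a compact interval are bounded by $\epsilon$, then the function is within $C_N\epsilon$ of a polynomial of degree below $N$. It is then also within $C_N'\epsilon$ of its interpolant at $N$ equidistant nodes. Interpolating in one variable and then in the other, we get polynomials $Q_h$ of bounded degree with $F-Q_h=O(h^{2s+\kappa})$ on $[-h,h]^2$.

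Decrease $\kappa$ so that $(2s,2s+\kappa]$ contains no integer. The coefficients of total degree $d$ of $Q_h-Q_{h/2}$ are $O(h^{2s+\kappa-d})$. Now sum over dyadic $h$. For $d\le2s$ the coefficients of $Q_h$ converge at this rate, and for $d>2s$ they are $O(h^{2s+\kappa-d})$. The limits define $Q$.
\end{proof}

\subsection{Finding the polynomials and the leading term}

We remove from $m(t)=4\int\xi\sin(t\xi)d\mu$ its Taylor polynomial, and put
\begin{equation}\label{R}
R(t)=4\int\xi\Bigl\{\sin t\xi-\sum_{0\le j<r}\frac{(-1)^j(t\xi)^{2j+1}}{(2j+1)!}\Bigr\}d\mu,\qquad R_n(y)=\sqrt nR(y/\sqrt n).
\end{equation}
The function $R$ is odd, and
\begin{equation}\label{Rbound}
|tR(t)|+t^2|R'(t)|\lesssim\int\min\bigl(|t\xi|^{2\lceil r\rceil},|t\xi|^{2\lceil r\rceil+2}\bigr)\,d\mu .
\end{equation}
In particular $R_n(y)\prec n^{-r}$ and $R_n'(y)\prec n^{-r}$ for $|y|\le\log n$.

The terms of low degree of $\chi$ are easily found. We have $\chi(0,t)=1$ and $\chi(\tau,0)=1-\tau^2/2+o(\tau^2)$. Since $(g(\cdot-h)-g)/h\to\psi g/2$ in $L^2$, also
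\[
\chi(h,h)-\chi(h,0)=\int(e^{ih\psi(x)}-1)(f(x-h)-f(x))\,dx=ih^2+o(h^2).
\]
Taking logarithms in Lemma \ref{chi} now gives
\[
\log\chi(\tau,t)=i\tau t-\tfrac12\tau^2+i\tau Q_1(\tau,t)+i\tau R(t)+O\bigl((|\tau|+|t|)^{2+2r+\kappa}\bigr).
\]
The monomials of the polynomial $Q_1$ have degrees between $2$ and $1+2r$. Hence there are polynomials $q_j$ such that, for $t=y/\sqrt n$ and $|\tau|,|y|\le\log n$,
\begin{equation}\label{cf}
E_te^{i\tau Z}=e^{i\tau y-\tau^2/2}\Bigl\{1+i\tau\sum_{1\le j\le2r}n^{-j/2}q_j(i\tau,y)+i\tau R_n(y)\Bigr\}+\en .
\end{equation}
We apply \eqref{four}, \eqref{inv} and Proposition \ref{sign}, and use $G_n(y)=1-P_{-t}(\mle>0)$. The range $|y|>\log n$ is covered by Lemma \ref{tail}. The outcome is the following.

\begin{theorem}\label{lead}
Under $(C_r)$ there are polynomials $p_j$ and a $\kappa>0$ such that, uniformly in $y$,
\[
G_n(y)=\Phi(y)+\phi(y)\Bigl\{c_n+\sum_{1\le j\le2r}n^{-j/2}p_j(y)+\sqrt nR(y/\sqrt n)\Bigr\}+O(n^{-r-\kappa}).
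\]
Here $c_n=0$ if $r>1/2$, and $c_n=O(n^{-r/2-\kappa})$ if $r\le1/2$.
\end{theorem}

\subsection{Computation of the constant $c_n$}

\begin{lemma}\label{cn}
If $(C_r)$ holds with $r\le1/2$ and $p>4$, then $c_n=O(n^{-1/2})+\en$.
\end{lemma}

\begin{proof}
Take $\gamma$ so small that $P(X\notin\G)=O(n^{-2-\kappa})$. We use $N=n+1$ observations, and leave out one at a time as in Stein's method. Put
\[
S=\sum_{i\le N}\psi(X_i),\qquad\ell_i(\theta)=1_\G(X_i)\int_0^\theta\psi(X_i-v)\,dv .
\]
Let $M_*$ and $\theta_*$ be the maximum and a maximizer of $\sum_i\ell_i$ on $[-a,a]$. Define $M_i$ and $\theta_i$ in the same way without $X_i$. We choose the maximum likelihood estimator as maximizer whenever it lies in $[-a,a]$ and all observations used lie in $\G$. This fails with probability $O(n^{-1-\kappa})$. We will compute $ESM_*$ in two ways.

Let $M=\max\ell-\ell(0)$, for the $N$ observations. Consider a line on which the differences of the observations are fixed, and let $\mathcal P$ be the product $\prod f(x_i)$ along it. There $S=-\mathcal P'/\mathcal P$ and $M=\log(\max\mathcal P/\mathcal P)$. So $S\min(M,b)\mathcal P$ is the derivative of a Lipschitz function of $\mathcal P$, and its integral vanishes. Hence $ES\min(M,b)=0$ for every $b>0$.

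By Lemma \ref{incr},
\[
\|M_*\|_4\le\int_{-a}^a\Bigl\|\sum_i\ell_i'(v)\Bigr\|_4dv\lesssim\log^2n .
\]
Also $\|S\|_4\lesssim\sqrt n$, $P(M\ne M_*)=O(n^{-1-\kappa})$ and $(M_*-b)_+\le M_*^3/b^2$. With $b=n^{1/4}\log^3n$, H\"older's inequality gives
\begin{equation}\label{SM}
ESM_*=O(1).
\end{equation}

For a function $w$ with $Ew^4(X)<\infty$ put $\nu_w(\theta)=Ew(X_1)\ell_1(\theta)$. By Lemma \ref{incr}, $\nu_w'=Ew\psi+O_\prec(n^{-r/2})$ on $[-a,a]$. We take
\[
w=|\psi|+c_+1\{\psi>0\}+c_-1\{\psi<0\},
\]
with $c_\pm\ge0$ chosen so that $Ew\psi=0$. Note that $E\psi(X_i)M_i=0$, and that
\[
0\le M_*-M_i-\ell_i(\theta_i)\le\ell_i(\theta_*)-\ell_i(\theta_i).
\]
Since $|\psi|\le w$, it follows that
\[
|ESM_*-NE\nu_\psi(\theta_1)|\le E\sum_i\{w(X_i)\ell_i-\nu_w\}(\theta_*)+N\{E\nu_w(\theta_*)-E\nu_w(\theta_1)\}.
\]
The derivative of the centered sum has $L^2$ norm $O(\sqrt n)$ at each point. So the first term on the right is $\lesssim\sqrt n\int_{-a}^aP(|\theta_*|\ge|v|)^{1/2}dv$, which is $O(1)$ by Lemma \ref{tail}. By Theorem \ref{lead}, the distribution functions of $\theta_*$ and $\theta_1$ are both within $O(n^{-r/2-\kappa})$ of $\Phi(\sqrt n\,\cdot)$. Since $\nu_w'\prec n^{-r/2}$, the second term is $\sqrt n\,\en$. With \eqref{SM} we get
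\begin{equation}\label{nu}
\sqrt nE\nu_\psi(\theta_1)=O(n^{-1/2})+\en .
\end{equation}

On the other hand,
\begin{align*}
E\nu_\psi(\theta_1)&=\int_0^a\{\nu_\psi'(v)-\nu_\psi'(-v)\}\{1-\Phi(\sqrt nv)\}\,dv\\
&\quad+\int_{-a}^a\nu_\psi'(v)\{\Phi(\sqrt nv)-P(\theta_1\le v)\}\,dv .
\end{align*}
Here
\[
\nu_\psi'(v)-\nu_\psi'(-v)=\int\psi(x)\psi(x-v)\{(1_\G f)(x)-(1_\G f)(x-v)\}\,dx=O(|v|+1/n).
\]
This follows from H\"older's inequality. If both points lie in $\G$, use $|f(x)-f(x-v)|\lesssim f(x)J(x,|v|)$. If only one does, use $P(X\notin\G)^{1/2}\lesssim1/n$. So the first integral is $O(1/n)$.

By Theorem \ref{lead}, and because $R$ is odd, the second integral equals $n^{-1/2}(-c_n+O(n^{-1/2})+\en)$. Now compare with \eqref{nu}.
\end{proof}

\subsection{Finding the necessary and sufficient condition}

From here on $(C_r)$ is assumed only where we say so.

\begin{theorem}\label{main}
Let $r>0$, and let $E|\psi|^p<\infty$ for some $p>2+2r$, with $p>4$ if $r\le1/2$.
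\begin{enumerate}
\item[(a)] If $r$ is not an integer, then $G_n$ has an expansion with remainder $O(n^{-r})$ if and only if $\bar\mu(x)=O(x^{-2-2r})$. For $r\ne1/2$ the same holds with $o$ in both places.
\item[(b)] If $r$ is an integer, the following are equivalent: $G_n$ has an expansion with remainder $O(n^{-r})$; it has one with remainder $o(n^{-r})$; $\int\xi^{2+2r}d\mu<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Each of the conditions on $\mu$ implies $(C_r)$. In case (a), \eqref{Rbound} shows that $R(t)/|t|^{1+2r}$ is bounded. Under the $o$ condition it tends to zero as $t\to0$. In case (b), $R(t)/t^{1+2r}$ is bounded and has a limit at $0$, by dominated convergence. The corresponding multiple of $y^{1+2r}$ is added to $p_{2r}$. Sufficiency now follows from Theorem \ref{lead} and Lemma \ref{cn}.

Conversely, assume \eqref{exp}. We first show that $\mu$ has a moment of order above $2$. We have $\sup|G_n-\Phi|=O(n^{-\epsilon})$ with $\epsilon=\min(r,\frac12)$. Let $t=n^{-1/2}$, and let $W$ be $\sqrt n\mle-\frac12$ truncated at $\pm\epsilon\log n$. The inequality of the arithmetic and geometric means, followed by integration by parts, gives
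\[
A(t)^n\le\tfrac12\bigl(Ee^{W/2}+E_te^{-W/2}\bigr)=e^{-1/8}+O(n^{-\epsilon/2}).
\]
Since $0\le1-A(t)\le t^2/8$, this yields
\[
n\bar\mu(\sqrt n)\lesssim n\int\bigl(\tfrac12t^2\xi^2-1+\cos t\xi\bigr)d\mu=\tfrac18-n(1-A(t))\lesssim n^{-\epsilon/2}.
\]
Hence $r_*=\sup\{u:\int|\xi|^{2+2u}d\mu<\infty\}$ is positive. So $(C_{r'})$ holds for $r'=\min(r,r_*)$.

Let $\eta_n$ be the left side of \eqref{exp} plus $n^{-r'-\kappa}$. Compare \eqref{exp} with Theorem \ref{lead} for $r'$. On bounded sets, $R_n$ is within $O(\eta_n)$ of a polynomial whose degree is bounded in $n$. By integration we find, for a fixed large $M$, that on $|t|\le M/\sqrt n$ the function $A$ is within $O(\eta_n/n)$ of a polynomial of degree below $2M$. Its central difference of order $2M$ at $0$ therefore satisfies
\[
\int(2\sin(v\xi/2))^{2M}d\mu\lesssim\eta_n/n,\qquad0\le v\le n^{-1/2}.
\]
Averaging over $v$ gives $\bar\mu(\sqrt n)\lesssim\eta_n/n$. If $r'<r$, this contradicts the definition of $r_*$. So $r'=r$, and we obtain the tail condition, in its $O$ form or its $o$ form.

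Finally let $r$ be an integer. At $y=1$ the comparison gives $R_n(1)=\sum_{j<2r}d_jn^{-j/2}+O(n^{-r})$ for certain constants $d_j$. They vanish, because $R_n(1)\prec n^{-r}$. So $R(t)/t^{1+2r}$ is bounded along $t=n^{-1/2}$. The integrand in \eqref{R} has constant sign, and Fatou's lemma gives $\int\xi^{2+2r}d\mu<\infty$.
\end{proof}

By Plancherel's identity the three classical cases read as follows.
\begin{itemize}
\item For $p>4$, the Berry--Esseen bound $\sup|G_n-\Phi|=O(n^{-1/2})$ holds if and only if $\int(g'(x+h)-g'(x))^2dx=O(|h|)$.
\item For $p>4$, there is an expansion with remainder $o(1/n)$ if and only if $g''\in L^2$.
\item For $p>5$, there is an expansion with remainder $o(n^{-3/2})$ if and only if $g''\in L^2$ and $\int(g''(x+h)-g''(x))^2dx=o(|h|)$.
\end{itemize}
With a remainder $o(n^{-r})$ the polynomials are unique. So they are the classical ones whenever the classical conditions hold.

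\section{Expansion for the loss of efficiency}

Fix $z>0$ and put $h=z/\sqrt n$. We compare $\mle$, shifted in the best way, with all equivariant estimators $T$:
\[
\mathcal L_n(z)=\sup_TP(|T|\le h)-\sup_vP(|\mle-v|\le h).
\]
We call $\mle$ \emph{efficient of order} $k$ if $\mathcal L_n(z)=o(n^{-(k-1)/2})$ for every $z>0$. Until Theorem \ref{eff} we assume $(C_r)$ with $r<2$, and use the notation of Section 2.

\subsection{Finding the best equivariant estimator}

Put $\Psi(B)=E_hB-E_{-h}B$. For equivariant $T$ we have $P(|T-v|\le h)=\Psi(1\{T>v\})$. By the Neyman--Pearson lemma, the maximum $\Psi^*$ of $\Psi$ over $0\le B\le1$ is attained by $1\{\ell(h)>\ell(-h)\}$ (cf.\ Klaassen and Venetiaan (2010) for this type of bound). Put
\[
\Lambda(\theta)=\ell(\theta+h)-\ell(\theta-h),\qquad q^*(x)=\frac{1_\G(x)}{2h}\int_{-h}^h\psi(x-v)\,dv,\qquad U=Z(q^*).
\]
On $\Omega$ we have $\Lambda(0)=2zU$, and hence
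\begin{equation}\label{small}
|dP_h-dP_{-h}|\lesssim\min(1,|U|)(dP_h+dP_{-h}).
\end{equation}
By \eqref{anti}, and since $\delta^2=\en$, it follows that $\Psi(F_\delta(U))=\Psi^*+\en$.

Let $T$ be the smallest maximizer of $\int_{\theta-h}^{\theta+h}\pi$. This is the maximum probability estimator of Weiss and Wolfowitz (1967). By Lemma \ref{tail}, $\int_{|\theta|>a/2}\pi<h/(2a)$ outside a negligible event under $P_{\pm h}$. This forces $|T|\le a$, and on $\Omega$ we then have $\Lambda(T)=0$. If moreover $1\{T>0\}\ne1\{U>0\}$, then
\[
2z|U|\le\int_{-a}^a(\Lambda')_+\le\sum_{j=1}^3\int_{-a}^a\Bigl(-\sum_{i\in B_j}(Y_{v+h}-Y_{v-h})(X_i)\Bigr)_+dv .
\]
By Lemma \ref{incr}, $Y_{v+h}-Y_{v-h}$ has mean at least $h$ and variance $O(a^{2\rho})$. Truncate it at $2K$, and use Bernstein's inequality and \eqref{clip}. Each of the three integrals then has mean $O(anK^{1-p})=\en$. By \eqref{small} and \eqref{anti}, $\Psi(1\{T>0\})=\Psi^*+\en$. Consequently,
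\begin{equation}\label{best}
\sup_TP(|T|\le h)=\Psi^*+\en .
\end{equation}

\subsection{Computation of the difference of the scores}

For $u\prec n^{-r_1/2}$ put $d=1_\G\bar\psi(\cdot-u/\sqrt n)-q^*$. With $g_\pm=g(\cdot\pm h)$, define
\[
\Gamma=g'-\frac{g_+-g_-}{2h},\qquad\omega^2=4\int\Gamma^2dx=4\int\Bigl(\xi-\frac{\sin h\xi}h\Bigr)^2d\mu .
\]
The last integrand is of exact order $\xi^2\min(1,|h\xi|^4)$, so $\omega^2\prec n^{-r}$. We will show that
\begin{equation}\label{dg}
\int(dg+2\Gamma)^2dx=\en .
\end{equation}

The integral over the complement of $\G$ is $\prec K^{2-p}$, by Lemma \ref{bad} and H\"older's inequality. On $\G$, replacing $u$ by $0$ changes $d$ by at most $|Y_{u/\sqrt n}|$. This has second moment $\prec n^{-r_1(1+r_1)}$, which is negligible because $r<2$. For $u=0$ and $x\in\G$,
\[
dg+2\Gamma=\frac gh\Bigl\{\log\frac{g_+}{g_-}-\frac{g_+-g_-}g\Bigr\}
=O\Bigl(\frac{J(x,h)\,|g_++g_--2g|+J(x,h)^3g}h\Bigr).
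\]

Assign to $x\in\G$ the smallest number $\Theta=2^{-j}K\ge1$, $j=0,1,\dots$, for which $J(x,h)\le\Theta h$ and $J(x,1/\Theta)\le1$. By Lemma \ref{bad}, the points with a given $\Theta$ have probability $O(\Theta^{-p})$. For these points take $H=1/(2\Theta)$. By \eqref{moll2}, the second difference of $g_H$ is $O((h\Theta)^2g)$. By \eqref{moll1} with $\alpha=\min(\sigma,2)$, the second difference of $e_H$ has $L^2$ norm $\lesssim h^\sigma(h\Theta)^{-(\sigma-2)_+}$. So the contribution of these points to \eqref{dg} is
\[
\lesssim h^{2\sigma-2}(h\Theta)^{2-2(\sigma-2)_+}+h^{-2}(h\Theta)^6\Theta^{-p}.
\]
The first term is negligible for $\sigma$ close to $1+r<3$, since $h\Theta\lesssim n^{-2\gamma}$. The second is at most $h^{\min(6,p)-2}=\en$. There are $O(\log n)$ values of $\Theta$, so \eqref{dg} holds.

Since $\int\Gamma g'dx=\int\xi(\xi-h^{-1}\sin h\xi)d\mu\prec n^{-r_1}$ and $r_1>r/2$, we conclude that
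\begin{equation}\label{dmom}
Ed^2=\omega^2+\en,\qquad Ed\psi=O(n^{-r/2-\kappa}).
\end{equation}

\subsection{Finding the loss}

Put $D=Z(d)$ and $b(u)=ED$. The function $b$ is continuous. By Lemma \ref{incr} and \eqref{clip},
\[
b(0)\prec n^{-r_1/2},\qquad b(u)-b(u')=-(u-u')(1+o(1))+\en .
\]
So $b$ has a zero $u_0\prec n^{-r_1/2}$. We first consider $|u-u_0|\le n^{-r/2}$, where $b=b(u)=O(n^{-r/2})$.

Let $y=\pm z$, $t=y/\sqrt n$ and $|\tau|\le\log n$. By Lemma \ref{incr}, and since $J(x,h)\le Kh$ on $\G$, the functions
\[
q^*-\psi\qquad\text{and}\qquad h^{-1}1_\G\{f(\cdot-t)/f-1-t\psi\}
\]
have $L^2(P)$ norm $O(n^{-\kappa})$. Also $d$ and $q^*$ are $O(K)$. So \eqref{dmom} gives
\[
\sqrt nE_t\,de^{i\tau q^*/\sqrt n}=b+O(n^{-r/2-\kappa}),\qquad E_t\,d^2e^{i\tau q^*/\sqrt n}=\omega^2+\en .
\]
By \eqref{cf} and Lemma \ref{incr}, the characteristic function of $U$ is $e^{i\tau y-\tau^2/2}+O(n^{-\kappa})$. This remains true if one or two summands are omitted. Writing $D^2$ as a double sum, we get
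\[
E_tD^2e^{i\tau U}=(\omega^2+b^2)e^{i\tau y-\tau^2/2}+\en .
\]
By Rosenthal's inequality, $E_t|D|^3\prec n^{-3r/2}+Kn^{-1/2-r}=\en$.

Lemma \ref{fourier} applies to $q^*+\lambda d$, uniformly in $|\lambda|\le1$. We expand $e^{i\tau\lambda D}$ to second order and use \eqref{four} and \eqref{inv}. For some number $A_n$ not depending on $\lambda$, this gives
\[
\Psi(F_\delta(U+\lambda D))=\Psi^*+A_n\lambda-z\phi(z)(\omega^2+b^2)\lambda^2+O(n^{-r-\kappa}).
\]
The left side is at most $\Psi^*$. Taking $\lambda=\pm n^{-\kappa/2}$ shows that $A_n=\en$.

Now take $\lambda=1$, and apply Proposition \ref{sign} at $y=\pm z-u$ to the shifted sample. The two terms with $c_n$ differ by $O(c_nu)=\en$. With $\mathcal C(u)=G_n(u+z)-G_n(u-z)$, we obtain
\begin{equation}\label{cov}
\mathcal C(u)=\Psi^*-z\phi(z)(\omega^2+b(u)^2)+\en,\qquad|u-u_0|\le n^{-r/2}.
\end{equation}

It remains to see that no other shift does better than $u_0$. Since $\sup|G_n-\Phi|=O(n^{-\kappa})$, only $|u|\le n^{-\epsilon}$ has to be considered, for a small $\epsilon>0$. There Theorem \ref{lead} and the bound $R_n'\prec n^{-r}$ give $\mathcal C=\mathcal C_0+\en$, where $\mathcal C_0$ is smooth and $-C\le\mathcal C_0''\le-c$. By \eqref{cov}, $\mathcal C_0(u)\le\mathcal C_0(u_0)+O(n^{-r-\kappa})$ at $u=u_0\pm n^{-(r+\kappa)/2}$. Hence $\mathcal C_0'(u_0)^2=\en$, and $\sup\mathcal C=\mathcal C(u_0)+\en$. Together with \eqref{best}, this proves the first part of the next theorem.

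\begin{theorem}\label{eff}
(a) Under $(C_r)$ with $0<r<2$ we have, for fixed $z>0$ and $h=z/\sqrt n$,
\[
\mathcal L_n(z)=4z\phi(z)\int\Bigl(\xi-\frac{\sin h\xi}h\Bigr)^2d\mu+O(n^{-r-\kappa}).
\]
(b) Let $k\in\{2,3,4\}$. Assume that $E|\psi|^p<\infty$ for some $p>k+1$, and that $\mu$ has a moment of order above $2$. Then $\mle$ is efficient of order $k$ if and only if $\bar\mu(x)=o(x^{-k-1})$.
\end{theorem}

\begin{proof}[Proof of (b)]
Put $r=(k-1)/2$. The tail condition implies $(C_r)$ and $\int\xi^2\min(1,|h\xi|^4)d\mu=o(h^{2r})$. So it is sufficient.

Conversely, apply (a) with $r'=\min(r,r_*)$, where $r_*>0$ is as in the proof of Theorem \ref{main}. This gives
\[
h^{-2}\bar\mu(1/h)\lesssim\omega^2=o(n^{-r})+O(n^{-r'-\kappa}).
\]
As before this forces $r'=r$, and the tail condition follows.
\end{proof}

We close with two examples, in which the score has all moments. The choice of scale does not affect the conditions.

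For Huber's density, $\psi(x)=\max(-c,\min(x,c))$. Then $g''$ has two jumps, and $\bar\mu(x)$ is of exact order $x^{-5}$. So there is an expansion with remainder $O(n^{-3/2})$ and none with remainder $o(n^{-3/2})$. The estimator is efficient of third order and not of fourth.

For $f\propto\exp(-|x|^\alpha)$ with $1\le\alpha<2$, the transform $\hat g$ is a multiple of a symmetric stable density. So $\bar\mu(x)$ is of exact order $x^{-1-2\alpha}$, and $\mathcal L_n(z)$ is of exact order $n^{1/2-\alpha}$. The highest order of efficiency is one for $\alpha=1$, two for $1<\alpha\le3/2$, and three for $3/2<\alpha<2$.

\end{document}
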